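# On Approximating the 0-1 Knapsack Problem Within a Fraction of One Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $n$-item 0-1 knapsack problem with capacity $b$, largest item profit $p$ and optimal profit $P^\star$. We give a randomized algorithm which never exceeds the capacity and, with high probability, comes within a prescribed additive error $\Delta\le p$ of the optimum in time
$$\tilde O\Big(n+\min\Big\{\frac{P^\star p}{\Delta^2},\ \Big(\frac p\Delta\Big)^{7/2}\Big\}\Big),$$
where $\tilde O$ hides powers of $\log(nbp)$. For relative error $\epsilon$ the first bound is $\tilde O(n+\frac{p}{P^\star}\epsilon^{-2})$. If $(\min,+)$-convolution has exponent $\rho\in(1,2]$, it becomes $\tilde O(n+(\frac p{P^\star})^{\rho-1}\epsilon^{-\rho})$, against the best known $\tilde O(n+\epsilon^{-\rho})$. The second bound also holds when the items have multiplicities written in binary. Both rest on a scaling factor $K$ for which the total rounding error, over all the items on which some near-optimal solution differs from the greedy one, is only $\tilde O(K)$.

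**Key Words.** Knapsack problem, approximation scheme, additive error, scaling.

## 1 Introduction

In the 0-1 knapsack problem (KP) there are $n$ items with positive integer profits $p_j$ and weights $w_j\le b$, and one asks for
$$P^\star=\max\Big\{\sum_j p_jx_j\ :\ \sum_j w_jx_j\le b,\ x_j\in\{0,1\}\Big\}.\tag{1}$$
In the *bounded* problem, item $j$ comes in $u_j$ copies, with $u_j\le b$ given in binary. Put $p=\max_j p_j$ and $\kappa=P^\star/p$. An optimal solution contains at least $\kappa$ items.

The schemes of Ibarra and Kim [11] and Lawler [15] divide the profits by a factor $K$, round them, and apply dynamic programming. Liu [16] rounds one class of items down and another up. He obtains a scaled profit space $P^\star/K=O(1/\epsilon^{1+\delta})$, where $\delta<1$ tends to 1 as $b$ grows. In these analyses the rounding error is $K$ times the number of items packed. The exponent of $1/\epsilon$ in the running time later went down to $3$ [14], $12/5$ [4], $9/4$ [12], $11/5$ [7] and $2$ [5, 17]. Most recently, Chen, Lian, Mao and Zhang [6] obtained $\tilde O(n+\epsilon^{-\rho})$, where $\rho$ is the exponent of $(\min,+)$-convolution.

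The number of items packed is still present in all these bounds. The greedy method already has error less than $p$, so a scheme is needed only for an error $\Delta=p/M$ with $M>1$. Then $1/\epsilon=\kappa M$, and the best known time is $\tilde O(n+(\kappa M)^\rho)$. Even for $M=2$ this can be $n^\rho$, and for the bounded problem it can be exponential in the input length. The exact algorithms for small items [2, 13, 18, 20] do not depend on $\kappa$, but rounding the profits in order to apply them brings the number of items back.

We prove the time bounds
$$\tilde O(n+\kappa M^\rho)\qquad\text{and}\qquad \tilde O(n+M^{7/2})$$
for randomized algorithms (Theorems 2 and 3). The first saves a factor $\kappa^{\rho-1}$ in the second term of the bound of [6]. The second holds for the bounded problem as well, and is nearly linear whenever $\Delta\ge p\,n^{-2/7}$. To our knowledge, no algorithm polynomial in $M$ and the input length had been given for the bounded problem.

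The method is to fit $K$ to the arithmetic of the profits. Suppose that a solution makes many changes to the greedy one. If the subset sums of cheap changes were dense in an interval, fewer and cheaper changes would do as well. Otherwise, we show, the profits of *all* its changes lie so close to multiples of a single $K$ that their distances from these multiples add up to $\tilde O(K)$ (Theorem 1). The multiples can then be added exactly, and the remainders need little precision.

The closest earlier work is [6]. Its inverse theorem places a constant fraction of the items near an arithmetic progression, whereas our Lemma 1 controls all of them with one progression. The first search method in Lemma 2 is taken from [6]. Lemma 4 is essentially their list construction, and we do not claim it as new. Random splitting with square-root windows comes from [3, 10], colour coding from [1], and the removal of zero-sum subsets from [8, 18]. The proof of Lemma 1 uses the Margulis–Russo derivative formula and a Fourier argument of Bogolyubov type (for the latter, see [19]).

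Throughout, $L=\log_2(4nbp)$ and $\tilde O$ hides powers of $L$. We fix $\rho\in(1,2]$ such that the $(\min,+)$-convolution of two sequences of $t$ integers of $O(L)$ bits takes time $\tilde O(t^\rho)$. The value $\rho=2$ is always valid. For polynomially bounded entries smaller values are known (see [6]). "With high probability" means with failure probability $2^{-cL}$, for a constant $c$ as large as we wish, so union bounds over all subroutine calls are harmless. Since the profits are integers, we may assume $1/2\le\Delta\le p$.

Section 2 proves four lemmas, and Section 3 assembles them.

## 2 Preparation

A *signed item* has a profit $g_j$ with $0<|g_j|\le1$ and an integer weight $v_j$ of the same sign. We write $g(X)=\sum_{j\in X}g_j$, and similarly for other quantities. The *mass* of $X$ is $m(X)=\sum_{j\in X}|g_j|$. All sets have at most $2^{O(L)}$ items, all profits and errors are at least $2^{-O(L)}$ in absolute value, and all data are rationals of $\tilde O(1)$ bits. Let $\|x\|$ be the distance from $x$ to the nearest integer, and let $x^+=\max\{x,0\}$.

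A set $Z$ *covers* $X$ with error $e$ if $v(Z)\le v(X)$ and $g(Z)\ge g(X)-e$. A list of sets *serves* $X$ with error $e$ if, with high probability, it contains such a $Z$. Lists are stored as (profit, weight) pairs with back pointers.

Two lists on disjoint items, serving sets of mass $O(B)$ with error $O(B)$, can be *joined*. For each multiple of $e$ of size $O(B)$, keep in each list the lightest set with at least that profit, and convolve the two sequences. Witnesses are obtained by storing indices in the low bits. The result serves the unions, with the sum of the two errors plus $2e$. Apart from reading the lists, this takes time $\tilde O((1+B/e)^\rho)$.

Fix $e\le1$. A set $A$ *fills* if there is a closed interval $J$ of length 1 such that, for each $t\in J$, some subset of $A$ has profit in $[t-e,t]$. Given *prices* $\lambda_j\ge0$ on a set $U$ of signed items, call $f$ *$C$-good* if
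$$\sum_{j\in X}\|fg_j\|\le C\,(1+\lambda(X))\quad\text{for all }X\subseteq U .$$

**Lemma 1** *There is $\Lambda=O(L^3)$ such that, for any $U$ and any prices, either some $A\subseteq U$ with $\lambda(A)\le1$ fills, or some $f\in[2,\Lambda/e]$ is $\Lambda$-good.*

**Proof:** Let $V=2(|U|+1)$ and $H=\log_2(V/e)=O(L)$. For $A\subseteq U$ let $Y_A$ be the union of the intervals $[g(Z),g(Z)+e/2]$ over $Z\subseteq A$. Writing $|Y|$ for Lebesgue measure, put
$$F(A)=\log_2(2|Y_A|/e)\in[0,H],\qquad d_A(t)=|(Y_A+t)\setminus Y_A|\,/\,|Y_A| .$$
The function $d_A$ is even and subadditive, and equals 1 for $|t|\ge V/2$. Every component of $Y_A$ has length at least $e/2$, so $d_A(t)\le 2|t|/e$. Moreover,
$$d_A(g_j)\le F(A\cup\{j\})-F(A\setminus\{j\}).\tag{2}$$
For $j\notin A$ the right side is $\log_2(1+d_A(g_j))$, which gives (2). For $j\in A$ put $Y=Y_{A\setminus\{j\}}$. Then $(Y_A+g_j)\setminus Y_A\subseteq(Y+2g_j)\setminus(Y+g_j)$, so $d_A(g_j)\le d_{A\setminus\{j\}}(g_j)$, and (2) follows again.

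For $z\in[0,1]^U$ let $A$ contain each $j$ independently with probability $z_j$. Choose $z$ to maximize
$$\mathbb E F(A)-10H\sum_j\lambda_jz_j-4H\max_jz_j .$$
The value at $z=0$ is 0, so the maximizer has $\sum\lambda_jz_j\le1/10$ and $\max z_j\le1/4$. Put $d=\mathbb E\,d_A$. The derivative of $\mathbb EF(A)$ in $z_j$ is the expectation of the right side of (2). Raising all the coordinates in a set $X$ at the same rate cannot increase the objective. Hence
$$\sum_{j\in X}d(g_j)\le10H\lambda(X)+4H\quad\text{for all }X\subseteq U.\tag{3}$$

*Case 1: $d\le1/20$ on $[0,1]$.* If $Y_A$ occupies at most $3/4$ of every unit interval, then $\int_0^1d_A\ge1/4$. By Markov's inequality this has probability at most $1/5$, and so does the event $\lambda(A)>1/2$. As $z_j\le1/4$, two samples $A,A'$ can be coupled so as to be disjoint. With positive probability both avoid these events. Then $Y_A$ and $Y_{A'}$ occupy more than $3/4$ of some unit intervals $I$ and $I'$.

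If $t$ is within $1/2$ of the midpoint of $I+I'$, then $I\cap(t-I')$ has length at least $1/2$, so $Y_A$ meets $t-Y_{A'}$. Thus $A\cup A'$ fills, and its price is at most 1.

*Case 2: $d(t_0)>1/20$ for some $t_0\in[0,1]$.* Let $h=\lceil cH\rceil$ for a large constant $c$, and put $r=1/(40h)$. Define $\gamma=O(H^2)$ by $\exp(\gamma r/2)=4V/(er)$. Put
$$\phi(x)=\big(\exp(-\gamma d(x))-\exp(-\gamma r)\big)^+,\qquad \mu=\phi\Big/\int\phi .$$
For $|x|\le er/4$ we have $d(x)\le r/2$. Therefore
$$\int\phi\ge\frac{er}{4}\exp(-\gamma r/2)=V\exp(-\gamma r),$$
and so $\int\mu^2\le\max\mu\le16V/(er)^2$.

Let $\chi$ equal $\exp(-\gamma d)$ where $d<r$, and 0 elsewhere. Then $\int\chi\le\int\phi+V\exp(-\gamma r)\le2\int\phi$, and $|\phi(x+t)-\phi(x)|\le\gamma d(t)(\chi(x)+\chi(x+t))$. Consequently
$$\int|\mu(x+t)-\mu(x)|\,dx\le4\gamma d(t).\tag{4}$$

Let $\nu$ be the $h$-fold convolution of $\mu$. By subadditivity it vanishes where $d\ge1/40$. Hence $\int\nu^2\ge1/V$, and $\nu(x)\nu(x+t_0)=0$ for all $x$. Parseval's identity gives
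$$\int|\hat\mu(f)|^{2h}\cos(2\pi ft_0)\,df=0 .$$
The cosine is at least $1/2$ for $|f|\le1/6$, so
$$\int_{|f|>1/6}|\hat\mu|^{2h}\ge\frac13\int|\hat\mu|^{2h}\ge\frac1{3V}.$$
If $|\hat\mu|\le1/2$ on this range, the left side would be at most $4^{1-h}\cdot16V(40h/e)^2$, which is less than $1/(3V)$ for large $c$. So $|\hat\mu(f)|>1/2$ for some $f>1/6$. By (4),
$$4\|ft\|\le|1-\exp(2\pi ift)|\le8\gamma d(t)\quad\text{for all }t .$$
Letting $t\to0$ shows that $f\le4\gamma/e$. By (3), the number $12f$ is as required for any $\Lambda\ge240\gamma H$. ∎

**Lemma 2** *Suppose that $\lambda_j\ge|g_j|/k$ for all $j$, where $1\le k\le 2^{O(L)}$. A deterministic search either returns an $8\Lambda$-good $f\in[2,2\Lambda/e]$ or fails, and it does not fail if $[2,\Lambda/e]$ contains a $\Lambda$-good number. It takes time*

*(a) $\tilde O(|U|+k/e)$; or*

*(b) $\tilde O(|U|+1/e^2)$, provided that some set $X_0$ has mass at least $k$ and price at most 400. Here identical items may be given with a multiplicity and counted once.*

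**Proof:** Round the prices up to powers of two $\bar\lambda_j$. Items of price at least 1 can be ignored, so there are $O(L)$ price groups. A $\Lambda$-good $f^\star$ satisfies $\sum_j(\|f^\star g_j\|-\Lambda\lambda_j)^+\le\Lambda$.

(a) Let $\beta=1+e/(8k)$, and round each $|g_j|$ up to a power $\bar g_j$ of $\beta$. For every power $f\in[2,2\Lambda/e]$ of $\beta$, compute
$$\sum_j(\|f\bar g_j\|-2\Lambda\bar\lambda_j)^+$$
to within 1, and accept $f$ if the result is at most $2\Lambda$. Inside a price group, a term depends only on the sum of the exponents of $f$ and $\bar g_j$. So one fast Fourier convolution of length $\tilde O(k/e)$ per group gives all these sums.

Rounding $f^\star$ and $|g_j|$ up changes their product by at most $\Lambda\lambda_j$, so the rounded $f^\star$ is accepted. Conversely, an accepted $f$ has $\sum_X\|fg_j\|\le2\Lambda+1+5\Lambda\lambda(X)$. This leaves room to truncate $f$ to $O(L)$ bits.

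(b) Let $k'=1,2,4,\dots$ until $k'\ge k$. A multiple $f$ of $1/k'$ *survives* if
$$\sum_j\big(\|fg_j\|-\Lambda\bar\lambda_j-|g_j|/k'\big)^+\le\Lambda .$$
First test the integers in $[2,\Lambda/e]$. At each later stage test $f$ and $f+1/k'$ for each previous survivor $f$. The number $f^\star$ rounded down always survives, and a survivor of the last stage is $3\Lambda$-good.

If two survivors satisfy $|f-f'|\le1/2$, then
$$|f-f'|\,m(X_0)=\sum_{X_0}\|(f-f')g_j\|\le O(\Lambda)+2m(X_0)/k',$$
so $|f-f'|=O(\Lambda/k')$. Thus each stage has $O(\Lambda^2/e)$ survivors. We stop with failure if there are more. Inside a price group the summand is a piecewise linear function of $|g_j|$ with $O(f)$ pieces. After sorting and taking prefix sums, one test therefore costs $\tilde O(1/e)$. ∎

The next lemma is the dynamic program. It does not need $|g_j|\le1$.

**Lemma 3** *Let the items of $U$ have profits $g_j=(q_j+\eta_j)/f$, where $f\ge2$ and the $q_j$ are integers with $1\le|q_j|\le2f$. Let $1\le W\le k$ and $R\ge0$. In time*
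$$\tilde O\Big(|U|+\big(k+Wk^{(\rho-1)/2}\big)(f+R/e)^\rho\Big)$$
*one can compute a list of length $\tilde O((W+\sqrt k)(f+R/e))$ which serves, with error $e$, every $X$ such that*
$$\sum_X|q_j|\le kf,\qquad|q(X)|\le Wf,\qquad\sum_X|\eta_j|\le R .$$

**Proof:** Send each item independently down a binary tree, in four phases.

1. It takes $\lceil\log_2k\rceil$ random steps. These form the *upper levels*.
2. It takes $O(\log L)$ steps which spell the integer $c$ with $2^c\le|q_j|<2^{c+1}$.
3. It takes $\lceil\log_2(2f/2^c)\rceil$ random steps, and so reaches a *bucket*.
4. It takes $O(\log L)$ further random steps.

Let $X_u$ be the part of $X$ that reaches node $u$. By Bernstein's inequality the following hold with high probability. On upper level $i$,
$$|q(X_u)-2^{-i}q(X)|\le D_i=\Theta\big(Lf\sqrt{k2^{-i}}\big).\tag{5}$$
During phase 2, $\sum_{X_u}|q_j|=O(Lf)$. After $i$ steps of phase 3 this sum is $O(Lf2^{-i})$. In particular, each bucket holds $O(L)$ items of $X$. These bounds give every node a known range for $q(X_u)$, where nodes below a bucket use the range of the bucket.

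Phase 4 separates the items of $X$ in a given bucket with probability at least $1/2$. We repeat it $O(L)$ times and keep the lightest result in each entry of the bucket's table. So we may assume that no leaf holds two items of $X$.

Let $d=O(L)$ be the number of levels, and put $T=\lceil8d(1+R/(fe))\rceil$. A *scale* is a power of two between $fe/|U|$ and $2(R+fe)$. Each node has an entry $(a,Q,i)$ for every scale $a$, every $Q$ in its range and every integer $|i|\le2T$. The entry holds the lightest set found with $q=Q$ and $\eta\ge ia/T$.

At a leaf we enter the empty set at $(a,0,0)$, and each item $j$ at $(a,q_j,\lfloor\eta_jT/a\rfloor)$. To compute scale $a$ at an inner node, move every entry $(a',Q,i)$ of each child to $(a,Q,\lfloor ia'/a\rfloor)$, and convolve the two resulting tables. Entries out of range are dropped. Padding turns this two-dimensional convolution into a one-dimensional one.

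To follow $X$, put $\sigma_u=\sum_{X_u}(|\eta_j|+fe/|U|)$. If $X_u$ is empty, the entries $(a,0,0)$ cover it without loss. Otherwise use the scale $a_u\in[\sigma_u,2\sigma_u)$. The rounding at $u$ lowers the recorded value of $\eta$ by at most $2a_u/T\le4\sigma_u/T$. Since $\sigma$ is additive, the whole subtree of $u$ loses at most $4d\sigma_u/T\le a_u/2$. So the entries we follow stay in range, and by induction their weights are at most $v(X_u)$. At the root the loss in $\eta$ is at most $4d(R+fe)/T\le fe$, which is a loss of at most $e$ in profit.

It remains to bound the time. By (5), two siblings on upper level $i$ have values of $q$ within $2D_i$ of each other. Cut their ranges into blocks of length $D_i$, and convolve only nearby blocks. Level $i$ then costs
$$\tilde O\Big(2^i\Big(1+\frac{Wf2^{-i}}{D_i}\Big)(D_iT)^\rho\Big)=\tilde O\Big(\big(k+Wk^{(\rho-1)/2}\big)(fT)^\rho\Big),$$
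because $\rho\le2$. Below each of the $O(k)$ nodes of the last upper level, the cost is $\tilde O(\sum_i2^i(f2^{-i}T)^\rho)=\tilde O((fT)^\rho)$. Finally, $fT=\tilde O(f+R/e)$. The list is the table of the root. ∎

**Lemma 4** *Given signed items $U$ and $B,e>0$, a list of length $\tilde O(1+B/e)$ which serves every set of mass at most $B$ with error $e$ can be computed in time $\tilde O(|U|+(1+B/e)^\rho)$.*

**Proof:** Split the items into $O(L)$ classes by sign and by the binary order of $|g_j|$. Treat each class with error $e/O(L)$, and join the results. After rescaling, we may thus assume that all items have the same sign, that $1/2\le|g_j|\le1$, and that $B\ge1/2$. Sort the items by increasing $v_j/|g_j|$, and let $U_t$ consist of the first $t$.

If $e\ge1$, the prefixes $U_t$ suffice. For positive items, $X$ is covered by the longest prefix of mass at most $m(X)$. For negative items, it is covered by the shortest prefix of mass at least $m(X)$. So let $e<1$, and let $D$ be a large constant. If $B\le D$, apply Lemma 3 with $f=2$. Otherwise put $s=B/D$, and give the items the prices $|g_j|/s$.

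For any $t$, run Lemma 2(a) on the items after $t$. If it fails, use binary search to find an initial segment of them on which it fails, but on which it succeeds without the last item. In either case we obtain a *block* $U_{t'}\setminus U_t$ with a $9\Lambda$-good $f$. By Lemma 1, the block either reaches the end of $U$ or contains a filling set $A$ with $m(A)\le s$. Take $q_j$ to be the integer nearest to $fg_j$. Then Lemma 3, with $k=W=O(B)$ and $R=O(\Lambda)$, serves the subsets of the block of mass $O(B)$ in time $\tilde O(|U|+(B/e)^\rho)$.

*Claim. If $m(X)\le m(U_t)$ and $m(X\setminus U_{t'})>3s$, then $X$ is covered with error $e$ by a set $X'=U_r\cup A'$, where $r\le t$, $A'\subseteq A$ and $m(U_r)\ge m(X)-2s$.*

Indeed, the interval $J$ filled by $A$ lies in $[0,s+1]$ for positive items, and in $[-s,1]$ for negative ones. As $r$ goes from 0 to $t$, the number $g(X)-g(U_r)$ moves in steps of at most 1, from absolute value above $3s$ to zero or beyond. So it lands in $J$. This gives $r$ and $A'$ with $g(X)-e\le g(X')\le g(X)$.

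Let $\psi=v_{t'}/|g_{t'}|$ and $c_j=v_j-\psi|g_j|$. Then $c_j\le0$ on $U_{t'}$ and $c_j\ge0$ elsewhere. The prefix $U_r$ minimizes $c$ among the sets of mass at most $m(U_r)$, and $X\cap U_{t'}$ is such a set. Hence $c(X')\le c(U_r)\le c(X\cap U_{t'})\le c(X)$. It follows that $v(X')-v(X)\le|\psi|(g(X')-g(X))\le0$, which proves the claim.

Now let $V$ be the shortest prefix of mass at least $B$, or all of $U$ if there is none. By the claim it is enough to join three lists: one for all subsets of $V$, one for the block after $V$, and a recursive one with mass bound $3s$ for the items beyond that block.

To treat $V$, cut it into $O(D)$ consecutive pieces of mass at most $2s$. For each piece $U_{t_2}\setminus U_{t_1}$, form the block after it within $V$. Also form a block before it, by the same construction on the negated items of $V$, whose order is the reverse one. Covering $V\setminus X$ with negated items is the same as covering $X$.

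Suppose that $m(U_{t_1})\le m(X)\le m(U_{t_2})$. At the cost of an error $e$, we may assume that $X$ takes mass at most $3s$ beyond the right block, and omits mass at most $3s$ before the left block. For if either condition fails, the claim on that side gives a set which satisfies both. So we join the lists of the two blocks with three recursive lists of mass bound $3s$: for the piece, for the far right, and for the omissions on the far left. The list for $V$ is the union over all pieces.

The errors add up to at most $c_0e$, where $c_0$ does not depend on $D$. We therefore run the construction with $e/c_0$ in place of $e$. There are at most $c_1D$ recursive calls, and in each of them $B/e$ is multiplied by $3c_0/D$. As $\rho>1$, we can choose $D$ with $c_1D(3c_0/D)^\rho\le1/2$, so the terms $(B/e)^\rho$ sum geometrically. Only one of the calls receives more than $O(B)$ items, and the depth is $O(L)$. This gives the time bound. ∎

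## 3 Algorithm

Put $M=p/\Delta$ and $e=1/(50M)$. Sort the items by non-increasing $p_j/w_j$. Let $G$ be the longest prefix that fits, and let $j_0$ be the next item (if there is none, $G$ is optimal). Define
$$g_j=\pm p_j/p,\qquad v_j=\pm w_j,\qquad \ell_j=\frac{p_{j_0}}{p\,w_{j_0}}\,v_j-g_j,$$
with the minus signs on $G$. Each *loss* $\ell_j$ is a nonnegative multiple of $1/(pw_{j_0})$.

A solution is described by the set $X$ on which it differs from $G$. It is feasible if $v(X)\le b-w(G)$, and it gains $p\,g(X)$ over $G$. Every feasible $X$ has $m(X)\le2\kappa$. An optimal $X^\star$ has $g(X^\star)\ge0$ and $g(X^\star)+\ell(X^\star)<1$.

Among the sets with $g(X^\star)-e\le g(X)\le g(X^\star)$, fix $X$ with least loss and, subject to that, least mass $m=m(X)$. It is feasible, because $g(X)+\ell(X)\le g(X^\star)+\ell(X^\star)$. We look for $f\in[2,2\Lambda/e]$ such that
$$\sum_{j\in X}\|fg_j\|\le R:=4000\Lambda .\tag{6}$$

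If $m<100$, then $f=2$ will do. Otherwise let $k$ and $\ell_0$ be the largest powers of two not exceeding $m$ and $\max\{\ell(X),1/(2pb)\}$ respectively. Use the prices
$$\lambda_j=100\,(\ell_j/\ell_0+|g_j|/k),$$
so that $\lambda(X)\le400$.

Suppose that a set $A$ of price at most 1 fills an interval $J$. Then $m(A)\le m/100$ and $\ell(A)\le\ell(X)/100$. (If $\ell(X)=0$, the choice of $\ell_0$ forces $\ell(A)=0$.) The unit interval $g(X^\star)-J$ lies in $[-m/50,m/50]$. Since $|g(X)|\le1$, the positive and the negative items of $X\setminus A$ each have mass at least $m/3$.

Take the items of $X\setminus A$ of the appropriate sign, in order of increasing $\ell_j/|g_j|$, until their profit enters $g(X^\star)-J$. The items taken have mass at most $m/50$ and loss at most $\frac3{50}\ell(X)$. Adding a subset of $A$ brings the profit into $[g(X^\star)-e,g(X^\star)]$. The resulting set has loss at most $0.07\,\ell(X)$ and mass at most $0.03\,m$. This contradicts the choice of $X$.

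By Lemma 1 there is thus a $\Lambda$-good number, and either search of Lemma 2 returns an $f$ satisfying (6). We try all $O(L^2)$ pairs $(k,\ell_0)$. Only $k=O(\kappa)$ need be tried, and the greedy method gives $\kappa$ within a factor 2. With $K=p/f$ we have proved the following.

**Theorem 1** *There are a factor $K$, with $\Delta/O(L^3)\le K\le p/2$, and a feasible solution of profit at least $P^\star-\Delta$, such that*
$$\sum_{j\in X}\big|p_j-K\cdot\mathrm{round}(p_j/K)\big|=O(L^3)\,K ,$$
*where $X$ is the set on which this solution differs from the greedy one. A set of $O(L^2)$ numbers containing such a $K$ can be computed deterministically in time $\tilde O(n+\min\{\kappa M,M^2\})$.*

What follows is run for each candidate $f$, and the best feasible solution found is returned. We analyse a candidate satisfying (6). Write $fg_j=q_j+\eta_j$, where $q_j$ is the nearest integer. Then $|q_j|\le2f|g_j|$, and
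$$\sum_X|\eta_j|\le R,\qquad|q(X)|\le f+R,\qquad\sum_X|q_j|\le4\kappa f.\tag{7}$$

Apply Lemma 3 to the items with $q_j\ne0$, taking $W=1+R$ and $k=W+O(\kappa)$. The items of $X$ with $q_j=0$ have mass at most $R/f$, so apply Lemma 4 with this bound to the remaining items. By sorting, find the best feasible union of a set from each list. The total error is at most $3e$. Since $f+R/e=\tilde O(M)$, we obtain the first time bound.

**Theorem 2** *For KP and $\Delta\le p$, a randomized algorithm returns a feasible solution whose profit is at least $P^\star-\Delta$ with high probability, in time*
$$\tilde O\big(n+(P^\star/p)(p/\Delta)^\rho\big).$$
*In particular, relative error $\epsilon$ is achieved in time $\tilde O\big(n+(p/P^\star)^{\rho-1}\epsilon^{-\rho}\big)$.*

For the last statement take $\Delta=\epsilon P_0$, where $P_0\le P^\star\le2P_0$ is the greedy estimate. If this $\Delta$ exceeds $p$, return $G$.

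We now remove $\kappa$ altogether. Take $\rho=2$ and allow multiplicities. Copies count as separate items in the analysis, but are stored together. We find $f$ by Lemma 2(b).

Let $\theta=fe/R\le1/2000$. Round each $\eta_j$ down to $\lceil\log_2(2/\theta)\rceil$ significant binary digits. By (7), the set $X$ loses at most $e$ in profit, and afterwards $\sum_X|\eta_j|\le2R$. No profit increases, so it is enough to solve the rounded problem.

The $\eta_j$ now take $\tilde O(M/f)$ values, so there are $\tilde O(M)$ *types* $(q_j,\eta_j)$. Sort each type by increasing $v_j$ and store its prefix sums. We may assume that $X$ takes a prefix of each type. The types fall into three classes.

*Small types: $q_j=0$.* Here $X$ has mass at most $2R/f$. For the items with $|g_j|\le e$ and each sign, use prefixes in order of $v_j/|g_j|$, as at the start of the proof of Lemma 4. Prefixes spaced between $e/2$ and $2e$ apart in mass, with the full set if needed, give error $2e$. Of each other small type only the first $2R/(fe)$ items can be used. This leaves $\tilde O(M^2)$ items, to which we apply Lemma 4. After two joins we have a list of length $\tilde O(M)$ with error $9e$, in time $\tilde O(n+M^2)$.

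*Irregular types: $q_j\ne0$ and $|\eta_j|>e|q_j|/f$.* On these, $\sum_X|q_j|\le kf$ with $k=2R/e=\tilde O(M)$. Keep the first $kf/|q_j|$ items of each type, which makes $\tilde O(M^2)$ items in all. Lemma 3, with $W=k$ and $2R$ in place of $R$, gives a list of length $\tilde O(M^2)$ with error $e$, in time $\tilde O(M^{7/2})$.

*Regular types: $q_j\ne0$ and $|\eta_j|\le e|q_j|/f$.* The part $X_1$ of $X$ in these types may be huge. However, $|\eta(X_1)|\le2R$, and $|q(X_1)|\le kf+f+R=\tilde O(Mf)$. For all integers $i,i'$ of size $\tilde O(M/f)$ we solve, over the regular items,
$$\min\ v\cdot y\quad\text{subject to}\quad if^2\le q\cdot y\le(i+1)f^2,\quad \eta\cdot y\ge i'fe,\quad 0\le y\le1.\tag{8}$$

Each such program takes time $\tilde O(M)$. Its Lagrangian dual has three variables, and the separation problem of the dual needs one binary search per type. The ellipsoid method [9] makes $\tilde O(1)$ such calls, and if (8) is feasible it yields an optimal $y$ as a convex combination of their answers. Rearrange $y$ into a prefix of each type, and pass to a basic solution on the fractional coordinates. At most three of these remain.

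Let $Y=\{j:y_j=1\}$. By duality there are $\alpha$ and $\beta\ge0$ such that $Y$ minimizes $c=v-\alpha q-\beta\eta$ over all sets of regular items. Moreover, $\beta=0$ unless $\eta\cdot y=i'fe$.

Consider the program in which $if^2\le q(X_1)\le(i+1)f^2$, and $i'$ is largest with $(i'+15)fe\le\eta(X_1)$. It is feasible, as $X_1$ shows. The changes that turn $Y$ into $X_1$ alter $q$ by integers of size at most $F=\lfloor2f\rfloor$, whose total has size at most $f^2+6f\le4f^2$. As long as some nonempty set of these changes has total zero, undo it. We reach a set $X_1'$ with $q(X_1')=q(X_1)$ and $c(X_1')\le c(X_1)$.

Any two sequences of $F$ integers from $[1,F]$ have nonempty subsequences with equal sums. To see this, match each prefix sum of the sequence with the smaller total to the least prefix sum of the other that is not below it. Either some excess is zero or two excesses are equal.

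So fewer than $F$ of the remaining changes have one of the two signs. Hence the remaining changes satisfy
$$\sum|q_j|\le12f^2,\qquad\sum|\eta_j|\le12fe,\tag{9}$$
the second bound following from regularity. Counting the fractional coordinates as well, $|\eta(X_1')-\eta\cdot y|\le15fe$. Therefore $\eta(X_1')\ge\eta(X_1)-31fe$. If $\beta>0$, then also $\eta(X_1')\le(i'+15)fe\le\eta(X_1)$. In either case
$$v(X_1')-v(X_1)=c(X_1')-c(X_1)+\beta\big(\eta(X_1')-\eta(X_1)\big)\le0 .$$
Thus $X_1'$ covers $X_1$ with error $31e$.

We may again assume that $X_1'$ takes a prefix of each type. By (9), it then differs from $Y$ only within $12f^2/|q_j|$ places of the end of the prefix taken by $Y$. There are $\tilde O(Mf)$ such items. Negate those in $Y$, and apply Lemma 3 with $k=W=12f$ and with $12fe$ in place of $R$. This takes time $\tilde O(Mf+f^{7/2})$ and gives $\tilde O(f^2)$ modifications of $Y$.

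There are $\tilde O(M^2/f^2)$ programs, and $f=\tilde O(M)$. So in time $\tilde O(M^{7/2})$ we have a list of length $\tilde O(M^2)$ which serves $X_1$ with error $32e$.

Finally, for each pair from the small and the regular list, find the best set of the irregular list that still fits, by binary search. This takes time $\tilde O(M^3)$. The errors add up to at most $(1+1+9+1+32)e<1/M$. We have proved the second time bound.

**Theorem 3** *For KP, and for the bounded knapsack problem with multiplicities in binary, and for $\Delta\le p$, a randomized algorithm returns a feasible solution whose profit is at least $P^\star-\Delta$ with high probability, in time*
$$\tilde O\big(n+(p/\Delta)^{7/2}\big).$$

Table 1 compares the bounds for relative error $\epsilon$ when $\kappa=\epsilon^{-a}$ and plain convolution is used.

| $a=$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| [5, 6, 17] | 2 | 2 | 2 | 2 | 2 | 2 |
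| Theorems 2 and 3 | 2 | 1.8 | 1.6 | 1.4 | 0.7 | 0 |

Table 1: The exponent $c$ in the time bound $\tilde O(n+\epsilon^{-c})$, for $\rho=2$.

## 4 Remarks

The longest dynamic programming table in the proof of Theorem 2 has $\tilde O(\sqrt\kappa M)=\tilde O(1/(\epsilon\sqrt\kappa))$ entries. Up to logarithmic factors, this corresponds to $\delta=0$ in the notation of [16] for every instance, and the table gets shorter as $\kappa$ grows.

When $\kappa$ is polylogarithmic, Theorem 2 only matches [6], whose algorithm is deterministic. So the worst-case exponent of $1/\epsilon$ is unchanged. Our logarithmic factors are large, and they involve $b$ and $p$.

For $\Delta<1$ the problem is the exact one, and there the algorithms of [2, 13, 20] are faster than ours. We have not reached the bound $\tilde O(n+(p/\Delta)^2)$, which would contain both the quadratic approximation schemes and the quadratic exact algorithms. We know no reason for the exponent $7/2$ to be best possible.
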